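# Cycle Means, Block Scalings and Lipschitz Extensions in Finite-Dimensional Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** The best diagonal scaling of a matrix, measured by the ratio of its largest to its smallest non-zero element, is determined by cycle means. We show that this remains true, up to a factor depending only on $D$, when the logarithms of the scale factors are replaced by points of a complete CAT(0) space of finite geometric dimension $D$, and the elements by isometries. The main tool is a finite recurrence which selects a point from a convex function in a Lipschitz and equivariant way. It follows that a complete CAT(0) space is an absolute Lipschitz retract if and only if its geometric dimension is finite. In particular, every Hadamard manifold is one. For block matrices whose non-zero blocks are real, nonsingular and of order $q$, the factor is at most $q$, and this order of growth is best possible.

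*Subject Classifications:* AMS: 65F35, 53C23, 54C20, 15A60.

## 1. Introduction

The optimal scaling of a matrix can be regarded as a problem about potentials or as a problem about cycles. Rothblum and Schneider [20] expressed the optimum by cycles, and v. Golitschek and Schneider [8] obtained both this formula and an optimal scaling from a shortest path recurrence. Their argument uses the order of the real line. If the elements of the matrix are blocks, the unknowns are inner products. These have no comparable order, but they form a space of nonpositive curvature. We ask how much of [8] survives in such spaces.

The shortest path recurrence can still be run, but it produces a convex function at each vertex. To obtain a potential we must select a point from each function, and the selection must be Lipschitz and commute with isometries. In Euclidean space the Steiner point does this for convex sets. Its definition integrates over directions common to all points, which a curved space in general does not have.

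After the notations of Sect. 2, we prove our main result in Sect. 3: such a selection exists in every complete CAT(0) space of finite geometric dimension $D$, with a constant $C_D$ depending only on $D$. No lower curvature bound, local compactness or homogeneity is assumed. In Sect. 4 we deduce that the asymptotic cycle mean determines the best potential up to the factor $C_D$.

In Sect. 5 we apply the selection to a problem studied by Lang, Pavlović and Schroeder [14]. Can every Lipschitz map from a subset of an arbitrary metric space into a Hadamard manifold be extended, with a bounded loss in its constant? They proved this for manifolds which are homogeneous, have pinched negative curvature, or have dimension two. Jørgensen and Lang [12] settled dimension three. As far as we know, the general case has remained open. We give an affirmative answer in all dimensions and characterize the complete CAT(0) spaces with this property.

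In Sects. 6 and 7 we return to matrices. For real nonsingular blocks of order $q$, a direct argument replaces $C_D$ by $q$, and a random construction shows that a factor of order $q$ is necessary. The case $q=1$ gives back the formulas of [8].

## 2. Notations

Throughout, $(H,d)$ is a *Hadamard space*, i.e. a complete CAT(0) space, with a base point $o$. Thus any two points $x,y$ are joined by a unique geodesic. Its point $[x,y]_\theta$ at distance $\theta d(x,y)$ from $x$ satisfies

$$d(z,[x,y]_\theta)^2\le(1-\theta)d(z,x)^2+\theta d(z,y)^2-\theta(1-\theta)d(x,y)^2 \tag{2.1}$$

for all $z\in H$ and $0\le\theta\le1$. The distance to a point or to a closed convex set is a convex function. A continuous convex function with bounded sublevel sets attains its minimum. See [2, 5] for these facts. Isometries are assumed to be onto.

By $\dim H$ we denote Kleiner's *geometric dimension* [13], which equals the supremum of the topological dimensions of the compact subsets of $H$. For a Hadamard manifold, i.e. a complete simply connected Riemannian manifold of nonpositive sectional curvature, it is the usual dimension.

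We use the following form of Jung's inequality, due to Caprace and Lytchak [6, Theorem 1.3]. If $\dim H\le D$, then any points $p_1,\dots,p_N$ satisfy

$$\inf_{z\in H}\max_j d(z,p_j)^2\le\frac{D}{2(D+1)}\max_{i,j}d(p_i,p_j)^2. \tag{2.2}$$

For a positive integer $D$ we put

$$N:=8(D+1),\qquad K:=N^5,\qquad \varepsilon:=2/N^2,\qquad C_D:=(1+K)^N. \tag{2.3}$$

Let $\mathcal F$ be the set of convex Lipschitz functions $f:H\to\mathbb R$ for which $f-d(\cdot,o)$ is bounded below. We write $\|f-f'\|_\infty:=\sup|f-f'|$, which may be infinite. The *slope* of $f$ at $x$ is

$$\sigma(f,x):=\min\{s\ge0:\ f(y)\ge f(x)-s\,d(x,y)\text{ for all }y\in H\}.$$

Finally, let $f\in\mathcal F$, $x\in H$ and $\tau>0$. By (2.1), the function $f+d(x,\cdot)^2/2\tau$ is strongly convex. Hence it has a unique minimal point $z=:J^f_\tau x$, and its value at any $y$ exceeds its minimum by at least $d(z,y)^2/2\tau$. This is the standard inequality

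$$d(z,y)^2\le d(x,y)^2-d(x,z)^2+2\tau\,(f(y)-f(z)),\qquad y\in H, \tag{2.4}$$

see [2]. Taking $y=x$, we see that $J^f_\tau x\to x$ as $\tau\to0$.

## 3. Fundamental Results

**Problem 1.** Find a map $c:\mathcal F\to H$ which is Lipschitz for $\|\cdot\|_\infty$, commutes with isometries, and assigns to each $f$ a point where its slope is small.

For $f\in\mathcal F$ we define

$$Tf(x):=\sup_{y\in H}\{d(x,y)-Kf(y)\}. \tag{3.1}$$

The supremum is finite, since $K\ge1$. The function $Tf$ is convex and 1-Lipschitz, and both $Tf$ and $f+Tf$ belong to $\mathcal F$. Moreover,

$$\|Tf-Tf'\|_\infty\le K\|f-f'\|_\infty. \tag{3.2}$$

*Algorithm 1 (Problem 1)*

*Step 0.* Put $f_0:=f$.

*Step 1.* For $j=1,\dots,N$, put $g_j:=Tf_{j-1}$ and $f_j:=f_{j-1}+g_j$.

*Step 2.* Let $c(f)$ be the minimal point of $g_N$.

**Theorem 1.** *Let $H$ be a Hadamard space with $\dim H\le D$. For each $f\in\mathcal F$ the function $g_N$ is the distance to a point plus a constant, so that $c(f)$ is well defined. For all $f,f'\in\mathcal F$ and all isometries $a$ of $H$,*

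(a) $d(c(f),c(f'))\le C_D\|f-f'\|_\infty$,

(b) $c(f\circ a^{-1})=a\,c(f)$,

(c) $\sigma(f,c(f))\le\varepsilon$.

The idea of the proof is as follows. The supremum in (3.1) only sees directions in which $f$ hardly increases. Each $g_j$ therefore adds a kink almost orthogonal to the previous ones. In finite dimension this cannot go on for long, and so the minimum becomes sharp.

We need two lemmas. The first says that descending along one of the functions $f$ and $Tf$ hardly increases the other.

**Lemma 1.** *Let $f\in\mathcal F$ and $g=Tf$. For all $x\in H$ and $\tau>0$,*

$$g(J^f_\tau x)\le g(x)+2\tau/K,\qquad f(J^g_\tau x)\le f(x)+2\tau/K. \tag{3.3}$$

*Proof.* Let $z=J^f_\tau x$. In the supremum defining $g(z)$ it suffices to consider those $y$ which do at least as well as $y=z$. These satisfy $f(y)-f(z)\le d(z,y)/K$. By (2.4),

$$d(z,y)^2\le d(x,y)^2+(2\tau/K)\,d(z,y),$$

and hence $d(z,y)\le d(x,y)+2\tau/K$. Subtracting $Kf(y)$ and taking the supremum proves the first inequality.

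Now let $z=J^g_\tau x$ and $z'=J^f_\theta z$, where $\theta>0$. The first inequality and (2.4) give

$$g(z')\le g(z)+2\theta/K,\qquad d(z',x)^2\le d(z,x)^2+2\theta\,(f(x)-f(z')).$$

Since $z$ minimizes $g+d(x,\cdot)^2/2\tau$, it follows that

$$0\le 2\theta/K+(\theta/\tau)(f(x)-f(z')).$$

Thus $f(z')\le f(x)+2\tau/K$. Letting $\theta\to0$ proves the second inequality. $\square$

**Lemma 2.** *Let $f\in\mathcal F$ and $g=Tf$. For all $x\in H$,*

$$\max\{\sigma(f,x)^2;\ \sigma(g,x)^2\}\le\sigma(f+g,x)^2+4/K.$$

*Proof.* Put $s:=\sigma(f+g,x)$, $z:=J^f_\tau x$ and $t:=d(x,z)$. By Lemma 1,

$$f(x)-f(z)\le st+g(z)-g(x)\le st+2\tau/K.$$

Hence, for every $y$,

$$f(y)+\frac{d(x,y)^2}{2\tau}\ \ge\ f(z)+\frac{t^2}{2\tau}\ \ge\ f(x)-\frac\tau2\Big(s^2+\frac4K\Big).$$

For $y\ne x$ we choose $\tau=d(x,y)(s^2+4/K)^{-1/2}$ and obtain

$$f(y)\ge f(x)-(s^2+4/K)^{1/2}d(x,y).$$

Since (3.3) is symmetric in $f$ and $g$, the same argument applies to $g$. $\square$

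*Proof of Theorem 1.* 1. Let $x$ be a minimal point of $f_N$, so that $\sigma(f_N,x)=0$. We apply Lemma 2 to $f_{j-1}$ and $g_j$ for $j=N,\dots,1$. As $4N/K=\varepsilon^2$, we find

$$\sigma(f_0,x)\le\varepsilon,\qquad\sigma(g_j,x)\le\varepsilon,\quad j=1,\dots,N. \tag{3.4}$$

Put $\phi_j(y):=d(x,y)-Kf_{j-1}(y)$, so that $\sup\phi_j=g_j(x)$. We claim that

$$\phi_j(x)=g_j(x)\quad\text{for some } j\le N. \tag{3.5}$$

Suppose not. By continuity there is a $t>0$ such that $\phi_j(y)<g_j(x)-t$ whenever $d(x,y)\le t$ and $1\le j\le N$.

Call a point $y$ *$j$-active* if $\phi_j(y)\ge g_j(x)-\varepsilon t$. Such a point has $d(x,y)>t$. By its *trace* we mean the point at distance $t$ from $x$ on the geodesic from $x$ to $y$. We shall find $N$ traces which violate (2.2).

2. *Let $1\le i<j\le N$, and let $p_i,p_j$ be the traces of an $i$-active point $y_i$ and a $j$-active point $y_j$. Then*

$$d(p_i,p_j)^2\le2(1+\eta)t^2,\qquad\text{where }\eta:=(N+1)\varepsilon<1. \tag{3.6}$$

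Indeed, $\phi_j(y_j)>\phi_j(x)$ means that $f_{j-1}(y_j)-f_{j-1}(x)<d(x,y_j)/K$. By convexity,

$$f_{j-1}(p_j)-f_{j-1}(x)\le t/K\le\varepsilon t.$$

Now $f_{j-1}=f_0+g_1+\dots+g_{j-1}$. By (3.4), none of these $j$ terms decreases by more than $\varepsilon t$ from $x$ to $p_j$. Therefore $g_i(p_j)\le g_i(x)+N\varepsilon t$.

Put $R:=d(x,y_i)$. As $y_i$ is $i$-active,

$$d(p_j,y_i)-Kf_{i-1}(y_i)\le g_i(p_j)\le R-Kf_{i-1}(y_i)+\eta t,$$

so that $d(p_j,y_i)\le R+\eta t$. With $\theta=t/R$, (2.1) yields

$$\begin{aligned}d(p_j,p_i)^2&\le(1-\theta)t^2+\theta(R+\eta t)^2-\theta(1-\theta)R^2\\&=2(1+\eta)t^2-\theta(1-\eta^2)t^2,\end{aligned}$$

which proves (3.6).

3. *If $d(x,m)\le t$ and $1\le j\le N$, then there is a $j$-active point whose trace $p$ satisfies*

$$d(m,p)\ge(1-2\varepsilon)t. \tag{3.7}$$

To see this, put $\theta:=\varepsilon/3$ and $u:=[x,m]_\theta$. Choose $y$ for which the supremum defining $g_j(u)$ is attained up to $\theta\varepsilon t$. By (3.4),

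$$d(u,y)-Kf_{j-1}(y)\ge g_j(u)-\theta\varepsilon t\ge g_j(x)-2\theta\varepsilon t. \tag{3.8}$$

Since $d(x,u)\le\theta t$, we get $\phi_j(y)\ge g_j(x)-3\theta t$. Thus $y$ is $j$-active.

Since $g_j(x)\ge\phi_j(y)$, (3.8) also gives $d(u,y)-d(x,y)\ge-2\theta\varepsilon t$. The convexity of $d(\cdot,y)$ then implies $d(m,y)-d(x,y)\ge-2\varepsilon t$. As $d(p,y)=d(x,y)-t$, the triangle inequality proves (3.7).

4. Put $m_0:=x$. For $j=1,\dots,N$, choose a trace $p_j$ by part 3 with $m=m_{j-1}$, and put

$$m_j:=[m_{j-1},p_j]_{2/(j+1)}.$$

All $m_j$ lie within distance $t$ of $x$, because balls are convex. Let $W_j:=j(j+1)/2$. For any $z\in H$, (2.1) gives

$$W_j\,d(z,m_j)^2\le W_{j-1}\,d(z,m_{j-1})^2+j\,d(z,p_j)^2-\frac{j(j-1)}{j+1}\,d(m_{j-1},p_j)^2.$$

We sum over $j$ and use (3.7) and $j(j-1)/(j+1)\ge j-2$. Then

$$\sum_{j=1}^N j\,d(z,p_j)^2\ge(W_N-2N)(1-2\varepsilon)^2t^2.$$

Dividing by $W_N$, we obtain

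$$\inf_z\max_jd(z,p_j)^2\ge\Big(1-\frac4{N+1}\Big)(1-2\varepsilon)^2t^2>\Big(1-\frac4N-4\varepsilon\Big)t^2.$$

On the other hand, by (2.2) and (3.6) the left side is at most

$$\frac D{D+1}(1+\eta)t^2\le\Big(1-\frac8N+\eta\Big)t^2.$$

Together these give $4/N<(N+5)\varepsilon\le2N\varepsilon=4/N$, a contradiction. Hence (3.5) holds.

5. Relation (3.5) says that

$$Kf_{j-1}(y)\ge Kf_{j-1}(x)+d(x,y),\qquad y\in H. \tag{3.9}$$

By the triangle inequality, (3.9) implies $g_j=d(\cdot,x)-Kf_{j-1}(x)$. Then $f_j=f_{j-1}+g_j$ satisfies (3.9) as well. By induction, $g_N=d(\cdot,x)+\text{const}$, and so $c(f)=x$.

Statement (c) is now contained in (3.4). Statement (b) holds because $T(f\circ a^{-1})=(Tf)\circ a^{-1}$.

Finally, let $f'_j$, $g'_j$ and $x'$ belong to $f'$. By (3.2) and induction, both $\|f_j-f'_j\|_\infty$ and $\|g_j-g'_j\|_\infty$ are at most $(1+K)^j\|f-f'\|_\infty$. Therefore

$$2d(x,x')=(g_N-g'_N)(x')-(g_N-g'_N)(x)\le2C_D\|f-f'\|_\infty,$$

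which is (a). $\square$

**Corollary 1.** *If $\dim H\le D$, one can choose a point in each non-empty bounded closed convex set $B\subseteq H$ so that the choice commutes with isometries and is $C_D$-Lipschitz for the Hausdorff distance.*

*Proof.* Choose $c(d(\cdot,B))$. The Hausdorff distance of $B$ and $B'$ equals $\|d(\cdot,B)-d(\cdot,B')\|_\infty$. Outside $B$ the function $d(\cdot,B)$ has slope $1>\varepsilon$, so the chosen point lies in $B$. $\square$

*Remark 1.* In $\mathbb R^D$ the Steiner point gives Corollary 1 with a constant of order $\sqrt D$. In infinite-dimensional Hilbert space there is no Lipschitz choice, see [18]. For $K=1$, the transform (3.1) is the conjugation underlying Isbell's injective hull [10]. It has the same form as the maximization in [8, (7.7a)]. The step lengths $2/(j+1)$ in part 4 are borrowed from the usual analysis of the Frank–Wolfe method.

## 4. Potentials and Cycle Means

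Let $V=\{1,\dots,n\}$, and let $E_0$ be a finite non-empty set of arcs on $V$. Loops and parallel arcs are allowed. With each $e=(i,j)\in E_0$ we associate a new, reversed arc $\bar e=(j,i)$, and $E$ denotes the set of all arcs of both kinds.

A *walk* $\beta=(e_1,\dots,e_k)$ of length $|\beta|=k$ is a sequence in $E$ in which each arc begins where the previous one ends. Let an isometry $a_e$ of $H$ be given for each $e\in E_0$. We put $a_{\bar e}:=a_e^{-1}$ and $a(\beta):=a_{e_1}\cdots a_{e_k}$. For the empty walk at a vertex, $a(\beta)$ is the identity.

**Problem 2.** Find

$$\rho:=\inf_{x_1,\dots,x_n\in H}\ \max_{e=(i,j)\in E_0}d(x_i,a_ex_j).$$

The numbers $w_k:=\max_{|\beta|=k}d(o,a(\beta)o)$ are subadditive. Hence the limit

$$\lambda:=\lim_{k\to\infty}w_k/k$$

exists, and it does not depend on $o$. Every walk can be closed by fewer than $n$ further arcs, so $\lambda$ is determined by the closed walks. We call it the *asymptotic cycle mean*.

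For translations of the real line, $-\lambda$ is the minimum cycle mean, and [8, Corollary 1] gives $\rho=\lambda$.

*Algorithm 2 (Problem 2)*

*Step 0.* Choose $k\ge1$. Put $\mu:=w_k/k$ and $h_i^0:=d(\cdot,o)$ for $i\in V$.

*Step 1.* For $l=1,\dots,k$ and $i\in V$, put

$$h_i^l:=\max\{h_i^{l-1};\ h_j^{l-1}\circ a_e^{-1}-\mu:\ e=(i,j)\in E\}. \tag{4.1}$$

*Step 2.* Apply Algorithm 1 and put $x_i:=c(h_i^k)$.

**Theorem 2.** *If $H$ is a Hadamard space with $\dim H\le D$, then the points of Algorithm 2 satisfy $d(x_i,a_ex_j)\le C_Dw_k/k$ for all $e=(i,j)\in E$. Moreover,*

$$\lambda\le\rho\le C_D\,\lambda. \tag{4.2}$$

*Proof.* By induction on $l$,

$$h_i^l(x)=\max\{d(x,a(\beta)o)-\mu|\beta|:\ \beta\text{ begins at }i,\ 0\le|\beta|\le l\}.$$

In particular $h_i^l\in\mathcal F$. A walk of length $k$ contributes at most $d(x,o)+w_k-\mu k=d(x,o)$, so $h_i^k=h_i^{k-1}$. Applying (4.1) to an arc $e=(i,j)$ and to its reverse, we get

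$$\|h_i^k-h_j^k\circ a_e^{-1}\|_\infty\le\mu.$$

Theorem 1(a),(b) now gives $d(x_i,a_ex_j)\le C_D\mu$. Letting $k\to\infty$ proves $\rho\le C_D\lambda$.

Conversely, suppose that some points satisfy $d(x_i,a_ex_j)\le r$ on $E_0$, and hence on $E$. Then $d(x_i,a(\beta)x_j)\le r|\beta|$ for each walk $\beta$ from $i$ to $j$. Thus $w_k\le rk+2\max_id(o,x_i)$, and $\lambda\le r$. $\square$

*Example.* The factor in (4.2) must depend on the dimension. Let $E_0$ be an orientation of a 4-regular graph of girth $g$, so that $|E_0|=2n$. Let $a_e$ be the translation of $H=\mathbb R^{E_0}$ by the $e$-th unit vector.

A cycle of length $l\ge g$ gives a translation of length $\sqrt l\le l/\sqrt g$. Splitting closed walks into cycles, we find $\lambda\le g^{-1/2}$.

For any points $x_i$, the vectors $a_ex_j-x_i$ are the rows of a matrix $I-R$ of order $2n$, where $R$ has rank at most $n$. The sum of their squared lengths is therefore at least $n$, and so $\rho\ge2^{-1/2}$.

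*Remark 2.* For $n=1$, the numbers $\rho$ and $\lambda$ are the minimal and the asymptotic joint displacement of a symmetric set of isometries, studied by Breuillard and Fujiwara [4]. They bound $w_k$ from below by a multiple of $\sqrt k\,\rho$ in every CAT(0) space. For hyperbolic and symmetric spaces they also compare $\lambda$ with $\rho$, allowing an additive error. Izeki [11] has a related qualitative theorem for random walks. Theorem 2 gives the linear bound $w_k\ge k\rho/C_D$, with no additive error.

## 5. Extension of Lipschitz Maps

We call $H$ an *absolute $C$-Lipschitz retract* if every $L$-Lipschitz map from a non-empty subset of any metric space $M$ into $H$ has a $CL$-Lipschitz extension to $M$.

**Problem 3.** Which Hadamard spaces have this property for some finite $C$?

**Theorem 3.** *Let $H$ be a Hadamard space and $D$ a positive integer.*

(a) *If $\dim H\le D$, then $H$ is an absolute $C_D$-Lipschitz retract.*

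(b) *If $\dim H\ge D$ and $H$ is an absolute $C$-Lipschitz retract, then $C\ge\sqrt{2D/\pi}$.*

*Hence $H$ is an absolute Lipschitz retract if and only if $\dim H<\infty$.*

*Proof.* (a) Let $S\subseteq M$, and let $\Phi:S\to H$ be $L$-Lipschitz. For $u\in M$ put

$$h_u(x):=\sup_{v\in S}\{d(x,\Phi(v))-L\,d_M(u,v)\}.$$

For any $v_0\in S$, the triangle inequality gives

$$|h_u(x)-d(x,\Phi(v_0))|\le L\,d_M(u,v_0).$$

Thus $h_u\in\mathcal F$, and $h_u=d(\cdot,\Phi(u))$ if $u\in S$. Also, $\|h_u-h_{u'}\|_\infty\le L\,d_M(u,u')$.

By Theorem 1(a), the map $u\mapsto c(h_u)$ is $C_DL$-Lipschitz. For $u\in S$ the function $h_u$ has slope 1 everywhere except at $\Phi(u)$. Hence $c(h_u)=\Phi(u)$ by Theorem 1(c).

(b) This part combines known results. By Kleiner [13, Theorem A], there are subsets of rescaled copies of $H$ which converge to the unit ball $B$ of $\mathbb R^D$ in the Gromov–Hausdorff sense. Hence an ultralimit $H_\omega$ of rescaled copies of $H$ contains an isometric copy of $B$. The space $H_\omega$ is a Hadamard space. Therefore $B$ is convex in it, and the nearest point map $H_\omega\to B$ is 1-Lipschitz [5].

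Let $M$ be finite, $S\subseteq M$, and let $\Phi:S\to B$ be $L$-Lipschitz. Represent $\Phi$ by maps into the rescaled copies of $H$. Extend these maps, pass to the ultralimit, and project onto $B$. This gives a $CL$-Lipschitz extension of $\Phi$.

By scaling, the same holds with $\mathbb R^D$ in place of $B$. By Tychonoff's theorem it then holds for arbitrary $M$. In particular, there is a $C$-Lipschitz retraction of $\ell_\infty$ onto a linear subspace isometric to $\mathbb R^D$. By Lindenstrauss [16] there is then a linear projection onto this subspace of norm at most $C$. But the projection constant of Euclidean $D$-space is at least $\sqrt{2D/\pi}$, see [9, 22]. $\square$

*Remark 3.* Extending a map by taking centres of convex sets is a classical device, and it is also used in [14]. The result in [12] rests instead on the theorem of Lang and Schlichenmaier [15] for targets of finite Nagata dimension. Theorem 3 needs no such covering property.

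We have not determined the best constant as a function of $D$. It lies between $\sqrt{2D/\pi}$ and $C_D=e^{O(D\log(D+1))}$.

## 6. Symmetric Scaling of Block Matrices

Let $A=(A_{ij})\ne0$ be an $n\times n$ array of real $q\times q$ blocks, each of which is zero or nonsingular. Put $E_0:=\{(i,j):A_{ij}\ne0\}$. For a nonsingular block diagonal matrix $X=\operatorname{diag}(X_1,\dots,X_n)$, put $A'_{ij}:=X_iA_{ij}X_j^{-1}$ and

$$\alpha(X):=\max_{E_0}\|A'_{ij}\|\cdot\max_{E_0}\|(A'_{ij})^{-1}\|,$$

where $\|\cdot\|$ is the spectral norm. Thus $\alpha(X)$ is the ratio of the largest to the smallest singular value occurring in the non-zero blocks.

**Problem 4.** Find $\alpha:=\inf_X\alpha(X)$.

For $e=(i,j)\in E_0$ we put $A_e:=A_{ij}$ and $A_{\bar e}:=A_{ij}^{-1}$, and we define the products $A(\beta)$ as in Sect. 4. Let $\nu(\beta)$ be the number of original arcs in $\beta$ minus the number of reversed arcs. With $r$ denoting the spectral radius, put

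$$\psi(s):=\sup_{\beta\text{ closed},\ |\beta|\ge1}\frac{\log r(A(\beta))-s\,\nu(\beta)}{|\beta|},\qquad\Lambda:=\inf_{s\in\mathbb R}\psi(s).$$

The blocks act isometrically on the Hadamard manifold of positive definite matrices, so Theorem 2 applies to them. Here, however, Lebesgue measure provides a much better selection than Algorithm 1.

**Theorem 4.** *If all non-zero blocks are real and nonsingular of order $q$, then*

$$\Lambda\le\tfrac12\log\alpha\le q\,\Lambda. \tag{6.1}$$

*Proof.* Given $X$, choose $s$ so that all matrices $e^{-s}A'_{ij}$, $(i,j)\in E_0$, and their inverses have norm at most $\alpha(X)^{1/2}$. The spectral radius of the product along a closed walk is not changed by $X$. Hence $\psi(s)\le\frac12\log\alpha(X)$, which proves the first inequality.

For the second, note that replacing $A$ by $e^{-s}A$ preserves $\alpha$ and shifts the argument of $\psi$. So it suffices to prove $\frac12\log\alpha\le q\mu$ for every $\mu>\psi(0)$.

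The theorem of Berger and Wang [3] states that, for a finite set of matrices, the largest norm and the largest spectral radius of products of length $k$ have the same upper exponential growth rate. We apply it to the $nq\times nq$ matrices having the single block $A_e$ in position $e\in E$. It shows that the matrices $e^{-\mu|\beta|}A(\beta)$ are uniformly bounded.

Let $B$ be the Euclidean unit ball. Let $B_i$ be the closed convex hull of the sets $e^{-\mu|\beta|}A(\beta)B$, where $\beta$ runs over the walks beginning at $i$, including the empty walk. Then $B_i$ is a convex body, and

$$e^{-\mu}B_i\subseteq A_{ij}B_j\subseteq e^{\mu}B_i,\qquad(i,j)\in E_0. \tag{6.2}$$

For a convex body $P$ put $Q(P):=\int_Pvv^T\,dv$. This matrix is positive definite and increases with $P$. For nonsingular $Y$ it satisfies

$$Q(YP)=|\det Y|\,YQ(P)Y^T.$$

Hence a suitable multiple $X_i$ of $Q(B_i)^{-1/2}$ has $Q(X_iB_i)=I$. For this scaling, (6.2) gives

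$$e^{-(q+2)\mu}I\preceq|\det A'_{ij}|\,A'_{ij}(A'_{ij})^T\preceq e^{(q+2)\mu}I.$$

Let $\ell_1,\dots,\ell_q$ be the logarithms of the singular values of $A'_{ij}$, and put $t_k:=2\ell_k+\sum_l\ell_l$. Then $|t_k|\le(q+2)\mu$, and

$$2(q+2)\ell_k=(q+1)t_k-\sum_{l\ne k}t_l.$$

Therefore $|\ell_k|\le q\mu$ for all $k$, and $\log\alpha(X)\le2q\mu$. $\square$

*Remark 4.* For $q=1$, the function $-\psi$ is the function $\varphi$ of [8], and (6.1) is the identity [8, (4.11)]. The bodies $B_i$ are a version of the norms of Rota and Strang [19]. The stability of the inertia ellipsoid used above is known in Finsler geometry, see Matveev and Troyanov [17].

The usual choice of John's ellipsoid, as in Ando and Shih [1], gives $\frac12\log\alpha\le\Lambda+\frac12\log q$. That bound is better for large $\Lambda$, but for $q>1$ it does not tend to zero with $\Lambda$.

## 7. Asymmetric Scaling of Block Matrices

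Suppose that $V$ is the disjoint union of $V_1$ and $V_2$, and that $E_0\subseteq V_1\times V_2$. Then Problem 4 is the problem of scaling the rows and the columns of a rectangular block matrix independently. Every closed walk has $\nu(\beta)=0$, so $\Lambda=\psi(0)$, and Theorem 4 extends [8, Theorem 7]. Even in this case the order of the factor $q$ cannot be improved.

**Theorem 5.** *There is an absolute constant $b$ such that, for each $q\ge2$, some block matrix of this form, with real nonsingular non-zero blocks of order $q$, has $\alpha\ge6/5$ and $\Lambda\le b/q$.*

*Proof.* 1. By Erdős and Sachs [7], there is a 4-regular graph of girth greater than $q$ with $e^{O(q)}$ vertices. Passing to its bipartite double cover, we may assume that it has vertex classes $V_1,V_2$. Orient it so that each vertex has two outgoing and two incoming edges.

Fix orthonormal vectors $u_1,u_2\in\mathbb R^q$. At each vertex, label the two outgoing edges by $u_1,u_2$ and the two incoming edges by $(u_1\pm u_2)/\sqrt2$. Distinct labels at a vertex have inner products of modulus at most $1/\sqrt2$.

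For an edge oriented from $j$ to $i$, with label $u$ at $j$ and label $v$ at $i$, put

$$Y:=\sqrt{6/5}\;vu^T+U.$$

Here $Uu=0$, and $U$ is a uniformly distributed linear isometry from $u^\perp$ onto $v^\perp$. These isometries are chosen independently for all edges. We set $A_{ij}:=Y$ if $i\in V_1$, and $A_{ji}:=Y^{-1}$ otherwise.

2. Let $X$ be any scaling. Multiplying the $X_i$, $i\in V_1$, by a common scalar does not change $\alpha(X)$. So we may assume that all scaled blocks and their inverses have norm at most $\alpha(X)^{1/2}$. Each edge then satisfies

$$\tfrac65|X_iv|^2=|X_iYu|^2\le\alpha(X)\,|X_ju|^2.$$

Summed over all edges, both $|X_iv|^2$ and $|X_ju|^2$ give $\sum_{i\in V}(|X_iu_1|^2+|X_iu_2|^2)$. Hence $\alpha(X)\ge6/5$.

3. Fix a unit vector and a walk of length $q$ which never immediately reverses an edge. By the girth condition, the edges of the walk are distinct. Transport the vector along the walk by the maps $Y^{\pm1}$.

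After $l$ steps, write the vector as $y_lp_l+z_l$. Here $p_l$ is the label of the last edge at the current vertex, $y_l\in\mathbb R$, and $z_l\perp p_l$. Given the earlier edges, the direction of $z_l$ is uniformly distributed in $p_l^\perp$. If $z_l=0$, we choose such a direction independently.

Let $\xi_l$ be the coordinate of this direction along the projection of the next label onto $p_l^\perp$. Then $\xi_1,\dots,\xi_{q-1}$ are independent, and each is distributed as a coordinate of a random unit vector in $\mathbb R^{q-1}$. We have

$$|z_{l+1}|^2\le y_l^2+|z_l|^2,\qquad y_{l+1}^2\le\frac65\Big(\frac{|y_l|}{\sqrt2}+|\xi_l||z_l|\Big)^2\le\frac34y_l^2+6\xi_l^2|z_l|^2.$$

Thus $Z_l:=|z_l|^2+4y_l^2$ satisfies $Z_1\le5$ and $Z_{l+1}\le(1+24\xi_l^2)Z_l$. Consequently the squared length of the transported vector never exceeds $5\exp(24\sum_l\xi_l^2)$.

4. The even moments of $\sqrt{q-1}\,\xi_l$ are at most those of a standard normal variable. Hence $\mathbb E\exp((q-1)\xi_l^2/4)\le\sqrt2$, and

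$$\Pr\Big\{\sum_l\xi_l^2>b_0\Big\}\le2^{q/2}e^{-b_0(q-1)/4}.$$

There are $e^{O(q)}$ walks of the kind considered, and the unit sphere has a $\frac12$-net with at most $5^q$ points. For a sufficiently large absolute constant $b_0$, some choice of the isometries therefore gives $\sum_l\xi_l^2\le b_0$ for all these walks and all points of the net.

For this choice, every walk of length at most $q$ without immediate reversals satisfies

$$\|A(\beta)\|\le2\sqrt5\,e^{12b_0}=:e^b.$$

In an arbitrary walk the immediate reversals cancel, and the remainder splits into such pieces. Hence $\|A(\beta)\|\le e^{b(1+|\beta|/q)}$ for all walks. Applying this to the powers of a closed walk gives $\log r(A(\beta))\le b|\beta|/q$, and so $\Lambda\le b/q$. $\square$

*Remark 5.* The construction perturbs orthogonal maps in one direction each. In this it is modelled on the uniformly bounded representations of free groups which are not similar to unitary ones, see Pytlik and Szwarc [21]. The matrices of Theorem 5 have exponentially many blocks, and we make no claim of sharpness for a fixed pattern.
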